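# On the Convergence of Clustered Federated Learning without Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustered federated learning (FL) trains one model for each group of similar clients, and it must find the groups while it trains. The analysis of WeCFL by Ma et al. needs convex losses with bounded gradients, and it stops at an error floor set by a clusterability measure $B$. Later non-convex guarantees need separated clusters or extra knowledge of how clients differ. We remove these requirements. For smooth non-convex losses and a hidden partition into $K$ clusters with any $B<1$, we give an algorithm that returns at most $K$ models from an arbitrary starting point. For fixed $B$, every client attains the rate of minibatch SGD on its true cluster, up to logarithmic factors and a lower-order term. When the losses inside a cluster coincide, a second algorithm and a matching lower bound determine the minimax rate. With $m$ clients and $T$ rounds of one stochastic gradient each, the optimal mean squared gradient norm is
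$$\tilde\Theta\Big(\min\Big\{\beta\Delta,\ \sqrt{\frac{K\beta\Delta\sigma^2}{mT}}+\frac{\beta\Delta+\sigma^2}{T}\Big\}\Big),$$
where $\beta$ is the smoothness, $\Delta$ the initial gap and $\sigma^2$ the gradient variance.

## 1 Introduction

Federated learning [2] lets many clients train together while their data stay local. Its statistical benefit is variance reduction: $n$ clients with the same loss can divide the gradient variance by $n$. With non-IID data, however, one shared model may suit nobody. Clustered FL tries to keep the benefit by sharing a model only inside groups of similar clients.

Ma, Long, Zhou, Jiang and Zhang [1] proposed the algorithm WeCFL for this task. Their measure $B$ bounds the relative distance between a client's gradient and the weighted mean gradient of its cluster. For convex $\beta$-smooth losses with gradients bounded by $U$, their Theorem 6.9 gives mean squared gradient norm $\epsilon$ after
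$$T\ \ge\ \frac{\Delta}{Q\big(\epsilon(\eta-\beta\eta^2/2)-\beta\eta^2\sigma^2/2-\eta BU^2\big)}$$
rounds of $Q$ local steps of size $\eta$. The denominator is positive only if $\epsilon>BU^2$. So the bound has a floor, and it is informative only for $B<1$. It also shows no gain from cluster size. Moreover, it assumes that the groups *chosen by the algorithm* are clusterable. The closest later result, by Werner et al. [8], handles hidden clusters and non-convex losses, but it needs a separation between clusters that exceeds the noise level.

We assume only that a clusterable partition *exists*. Different clusters may be arbitrarily close, or may agree on most of the parameter space. Our contributions are the following.

- For every $B<1$, we obtain the known-cluster rate for each client, up to logarithmic factors, powers of $1/(1-B)$ and a lower-order term (Theorem 6.4). This needs no convexity, gradient bound, separation, warm start or knowledge of $K$, and $B$ causes no floor.
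- For $B=0$, we reduce the cost of not knowing the clusters to $\tilde O(\sigma^2/(TQ))$, however many clusters there are (Theorem 6.7).
- We prove a lower bound (Theorem 6.8). It matches the leading term of the first result, and every term of the second when $Q=1$.

Section 2 reviews earlier work, and Section 3 explains the ideas. Sections 4 and 5 give the model and the algorithms. Section 6 states the theorems, which are proved in Appendix A. The paper is theoretical and reports no experiments.

## 2 Related Work

### 2.1 Federated learning with non-IID data

**Cluster-wise personalization.** IFCA [3] and HypCluster [4] assign a client to the model of least loss. FeSEM [5] and WeCFL [1] run $K$-means on local parameters. Sattler et al. [6] split a group when its mean gradient is small and its members' gradients are not. Hard assignment can fail permanently from a poor start [8, 9]. In PAC learning, Blum et al. [16] exploit the fact that testing a classifier is cheaper than learning it, and Deng and Qiao [17] treat several labeling functions. These two works bound sample sizes and do not concern gradient oracles.

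**Client-wise personalization.** Even et al. [11] obtain optimal collaboration rates when the distances between clients are known. The adaptive weights analysed by Philippenko et al. [12] are defined through exact gradients. MeritFed [13] relies on approximately minimizing the target client's loss over the aggregation weights. SP-CACW [14] learns the weights online for one target client, and its theorem assumes bounded gradients and gradient differences that are constant in time. Labbi et al. [15] treat linear stochastic approximation, with a speedup when all agents are similar.

### 2.2 Convergence analysis of clustered FL

If the clusters are known, minibatch SGD [18] on a cluster of $n$ clients has error $O(\sqrt{\beta\Delta\sigma^2/(nTQ)}+\beta\Delta/T)$. The first term is optimal [19]. We call this the *known-cluster rate*.

For unknown clusters, the analyses of IFCA [3] and SR-FCA [7] use strong convexity and separation. Werner et al. [8] allow non-convex losses. They need a gradient separation $\Delta_{\rm sep}\gtrsim\sigma m/n$, and their effective variance is $\sigma^2/n+\sigma^3/\Delta_{\rm sep}$. In their main algorithm, each client evaluates gradients at all $m$ models in every round. They also cover $B\ge1$ and Byzantine clients, which we do not. CoBo [10] assumes separation too, and its gradient bound does not improve with cluster size. We know of no earlier result that attains the known-cluster rate for general smooth losses without separation or side information.

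## 3 A Testing Perspective for Clustered FL

Without separation, the partition cannot be recovered from a bounded number of samples. This raises four challenges.

- Challenge 1: How can clusters help when they cannot be identified?
- Challenge 2: How can we cheaply detect a few large gradients that cancel many small ones?
- Challenge 3: How can we choose collaborators when gradients in one cluster may form an obtuse angle?
- Challenge 4: How can many models share a budget of $Q$ calls per client and round?

For Challenge 1, reaching gradient norm $\tau$ costs about $\beta\Delta\sigma^2/\tau^4$ calls, which clients can share. Testing one client's gradient costs only $\sigma^2/\tau^2$ calls. We therefore descend on a mixture of losses and test when it stalls. Inspecting gradients at a stationary point comes from [6] and Sever [21], and discarding inconsistent workers appears in [22].

For Challenge 2, we test from coarse accuracy to fine accuracy. Training resumes as soon as the weight of the removed clients pays for the tests made.

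For Challenge 3, a stall yields a linear inequality that separates the current weights from those of the true cluster. We then choose feasible weights of maximum entropy, as in SoftBoost [23]. The inequality uses inner products of gradients, which CoBo [10] also uses to select collaborators.

For Challenge 4, overloaded clients stop helping, and the next leaders are drawn from among them. When $B=0$, we instead keep disjoint groups and split them by ball carving with exponential radii [24].

We also use median-of-means estimation, due to Nemirovski and Yudin (see [25]), and a greedy assignment in the style of Hochbaum and Shmoys [26].

## 4 Problem Formulation

Client $i\in[m]$ has a loss $f_i:\mathbb R^d\to\mathbb R$, a weight $\lambda_i>0$ and a stochastic gradient oracle. In each of $T$ rounds, every client makes at most $Q$ oracle calls and exchanges messages with the server. **All calls count, including those used for clustering.** At the end, the server assigns a model $\omega_i$ to each client. We want at most $K$ distinct models, with every $\|\nabla f_i(\omega_i)\|$ small.

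| Component | Notation | Definition |
|---|---|---|
| FL | $x_0$ | Arbitrary common starting point |
| | $\beta,\Delta,\sigma^2$ | Smoothness, initial gap and variance (Section 6) |
| | $\delta\in(0,1)$ | Failure probability |
| Clustering | $C_1,\dots,C_K$ | Hidden partition of $[m]$ |
| | $u^k$ | Probability vector on $C_k$ proportional to $\lambda$ |
| | $F_k=\sum_i u^k_if_i$ | Loss of cluster $k$ |
| | $n_k=1/\sum_i(u_i^k)^2$ | Effective size; the cluster's cardinality for equal weights |
| | $B,\zeta$ | Relative and additive heterogeneity (Definition 6.3) |

The algorithms know $\beta,\Delta,\sigma,B,\zeta$. They do not know $K$, the partition or the weights. For a sufficiently large absolute constant $c_0$, put
$$h=1-B,\qquad L=\lceil 8\ln(4m^2TQ/\delta)\rceil,\qquad \bar T=\frac{h^8T}{c_0L^6}.$$
The notation $\tilde O$ hides powers of $L$ and $1/h$. The letter $c$ denotes positive absolute constants. For a cluster size $n$, our two target tolerances are given by
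$$\tau_n^2=\sqrt{\frac{\beta\Delta\sigma^2}{n\bar TQ}}+\frac{\beta\Delta}{\bar T}+\frac mn\cdot\frac{\beta\Delta+\sigma^2}{\bar TQ}+\zeta^2,\tag{1}$$
$$\tilde\tau_n^2=\sqrt{\frac{\beta\Delta\sigma^2}{n\bar TQ}}+\frac{\beta\Delta}{\bar T}+\frac{\sigma^2}{\bar TQ}+\zeta^2.\tag{2}$$
A *scale* is a number $n\in\{1,2,4,\dots\}$ with $n\le m$. There are at most $\min\{L,m\}$ scales.

## 5 Methodology

**Estimates.** An *estimate of accuracy $\rho$* is built from $L$ fresh independent copies. It is a copy that has more than half of the copies within distance $2\rho/3$, or an arbitrary copy if there is none.

- For $\nabla f_j(x)$, a copy is the mean of $1+\lfloor36\sigma^2/\rho^2\rfloor$ calls.
- For $\sum_{j\in A}w_j\nabla f_j(x)$, with $w$ a probability vector, a copy is $\sum_{j\in A}w_jY_j$. Here $Y_j$ is the mean of $1+\lfloor36w_j\sigma^2/\rho^2\rfloor$ calls by client $j$.

**The descent routine.** Fix $\tau>0$ with $\zeta\le\tau\le\sqrt{\beta\Delta}$. Let $H=4^J$ be the least power of $4$ with $H\ge\beta\Delta/\tau^2$, so that $1\le H<4\beta\Delta/\tau^2$. Put $\rho_\ell=2^{J-\ell}\tau$ for $0\le\ell\le J$.

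The routine keeps a set $A$ of active clients. A *screen at level $\ell$* computes an estimate $\hat g_j$ of $\nabla f_j(x)$ of accuracy $\rho_\ell$ for each $j\in A$. A *rule* then deletes some clients from $A$. The weights $w$ are never renormalized. We measure work in *ticks*: a level-$\ell$ screen takes $4^\ell$ ticks, and the estimate in step 2 takes one.

> **Algorithm 1: Descend.** Input: a probability vector $w$, a set $A$, a tolerance $\tau$, a number $M\ge1$ and a rule. Set $x=x_0$.
>
> 1. Screen at level $0$.
> 2. Compute an estimate $\hat d$ of $\sum_{j\in A}w_j\nabla f_j(x)$ of accuracy $\tau/4$. If $\|\hat d\|>3\tau/4$, set $x\leftarrow x-\frac{\tau}{2\beta}\hat d/\|\hat d\|$ and go to step 1.
> 3. For $\ell=0,\dots,J$:
>    - (a) If $\ell\ge1$, screen at level $\ell$. If this screen deletes $w$-weight at least $4^\ell/(4MH)$, go to step 1.
>    - (b) If some $j\in A$ has $\|\hat g_j\|>(M-1)\rho_\ell$ in the latest screen, stop and report a *conflict*.
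> 4. Return $x$ as a *candidate* that *certifies* the clients in $A$.
>
> The run *times out* if it would exceed $26MH$ ticks.

**Leader rule.** The rule has a distinguished client $a$. At a screen of accuracy $\rho$, put $r=\|\hat g_a\|$ and $R=(2r+6\rho)/h$. Delete every $j$ with $\|\hat g_j\|>R$. At a conflict, define $z\in[-1,1]^m$ by $z_j=\langle\hat g_j,\hat g_a\rangle/(rR)$ for $j\in A$, and $z_j=0$ otherwise.

> **Algorithm 2: LeadCFL.** Put $\alpha=h/48$, $E=\lceil L/\alpha^2\rceil$ and $M=39/h^2$.
>
> For each scale $n$ with $\tau_n^2\le\beta\Delta$, set $\tau=\tau_n$, $\nu=\alpha^2n/4$ and $O=[m]$. While $|O|\ge\nu$, run the following *generation*.
>
> 1. **Nomination step.** Draw $S=\lceil L|O|/\nu\rceil$ leaders independently and uniformly from $O$, treating repeats as distinct. Give each leader its own polytope $P$, initially all probability vectors on $[m]$ with entries at most $1/\nu$. Set every client's load to $0$. A client is *saturated* once its load is at least $4EL/\nu$.
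> 2. Repeat the next two steps $E$ times.
>    - **Weighting step.** The remaining leaders act in turn. A leader adds to $P$ the constraints $w_j=0$ for all saturated $j$. It retires if $P$ is empty. Otherwise it picks the $w\in P$ of maximum entropy and adds $w_j$ to the load of each $j$.
>    - **Descent step.** The remaining leaders run Descend in parallel, each with its own $w$, its leader rule and $A=[m]$. After a conflict, the leader intersects $P$ with $\{w':\langle w'-w,z\rangle\ge2\alpha\}$. Otherwise it retires, and its candidate, if any, is stored.
> 3. Replace $O$ by the set of saturated clients.
>
> **Assignment step.** For each stored candidate $y$, of scale $n$ say, and each client $j$, compute an estimate $\hat g_j$ of $\nabla f_j(y)$ of accuracy $\tau_n$. Put $s_j(y)=\|\hat g_j\|+\tau_n$. Add $x_0$ as a candidate with $s_j(x_0)=\sqrt{2\beta\Delta}$. While some client is unassigned, choose an unassigned $i$ and a candidate $y$ minimizing $s_i(y)$. Assign $y$ to every unassigned $j$ with $s_j(y)\le7s_i(y)/h$.

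**Majority rule.** This rule is used for $B=0$, on a group $G$ of clients. Put $D=16L^2$. Each $\xi$ below is a fresh exponential variable of mean $D/L$. At a screen of accuracy $\rho$, write $d(i,j)=\|\hat g_i-\hat g_j\|/\rho$.

- Suppose some active $a$ has more than $|G|/2$ active clients $j$ with $d(a,j)\le D$. Fix such an $a$, draw $\xi$, and delete every $j$ with $d(a,j)>2D-\xi$.
- Otherwise, *carve*: pick an active $a$, draw $\xi$, and move all active $j$ with $d(a,j)\le\xi$ into a new group. Repeat until no client is active, and end the run.

> **Algorithm 3: TreeCFL.** Put $M=4D+6$.
>
> For each scale $n$ with $\tilde\tau_n^2\le\beta\Delta$, build $L$ independent *trees*. A tree starts from the single group $[m]$ and has $L$ phases of the following form.
>
> 1. **Descent step.** Discard groups with fewer than $n$ members. The other groups $G$ run Descend in parallel, with $w$ uniform on $G$, $A=G$, $\tau=\tilde\tau_n$ and the majority rule. Store all candidates. Discard $G$ if its run reports a conflict, times out or draws some $\xi>D$.
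> 2. **Splitting step.** Replace each remaining $G$ by its carved groups, if any, and one more group consisting of its deleted clients.
>
> **Assignment step.** Let $n(j)$ be the largest scale at which $j$ is certified in more than half of the trees, or $0$ if there is none. Regard $x_0$ as a candidate of scale $0$ that certifies everyone. Choose a smallest family of candidates in which each $j$ is certified by a candidate of scale at least $n(j)$. Assign such a candidate to $j$.

The last step is a set cover problem and uses no oracle calls. Solving it greedily takes polynomial time and multiplies the number of models by at most $1+\ln m$.

## 6 Convergence Analysis

### 6.1 Convergence for every $B<1$

**Assumption 6.1** (Smoothness). Each $\nabla f_i$ is $\beta$-Lipschitz, and $f_i(x_0)-\inf f_i\le\Delta$, where $\beta,\Delta>0$. In particular, $\|\nabla f_i(x_0)\|^2\le2\beta\Delta$.

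**Assumption 6.2** (Bounded variance). Each call uses fresh independent randomness. A call by client $i$ at $x$ returns $g$ with $\mathbb Eg=\nabla f_i(x)$ and $\mathbb E\|g-\nabla f_i(x)\|^2\le\sigma^2$.

**Definition 6.3** (Hidden clusterability). The clients are *$(K,B,\zeta)$-clusterable* if some partition into at most $K$ clusters satisfies
$$\|\nabla f_i(x)-\nabla F_k(x)\|\le B\|\nabla F_k(x)\|+\zeta\qquad\text{for all }x,\ k\text{ and }i\in C_k.$$

With $\zeta=0$, this is the ratio of [1], evaluated at a common point on a hidden partition as in [8]. The slack $\zeta$ is an optional relaxation. Nothing is assumed about clients in different clusters.

**Theorem 6.4** (Convergence rate of LeadCFL). *Let Assumptions 6.1 and 6.2 hold, and let the clients be $(K,B,\zeta)$-clusterable with $B<1$. LeadCFL uses at most $T$ rounds of at most $Q$ calls per client. With probability at least $1-\delta$, it returns at most $K$ models, and*
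$$\|\nabla f_i(\omega_i)\|^2\le c\,h^{-6}\,\tau_{n_k}^2\qquad\text{for all }k\text{ and }i\in C_k.$$

**Remark 6.5** (Linear speedup). For equal weights, $\sum_k\sqrt{n_k}\le\sqrt{Km}$. So for arbitrary cluster sizes,
$$\frac1m\sum_{i}\|\nabla f_i(\omega_i)\|^2=\tilde O\Big(\sqrt{\frac{K\beta\Delta\sigma^2}{mTQ}}+\frac{\beta\Delta}{T}+\frac{K(\beta\Delta+\sigma^2)}{TQ}+\zeta^2\Big).$$
The first two terms are the known-cluster rate. For $\zeta=0$, the error tends to zero for every $B<1$, which is the whole range in which the bound of [1] is informative.

**Remark 6.6** (Why the algorithm must change). The hypotheses of [1] are not formally a special case of ours. There, $B$ concerns the groups and iterates of the run, and $\Delta$ is an average gap. Under Definition 6.3, WeCFL itself can fail. Take equal weights, exact gradients and
$$f_1=\tfrac12(x+1)^2,\qquad f_2=\tfrac12(x-1)^2,\qquad f_3=f_4=\tfrac12\operatorname{dist}(x,[9,11])^2.$$
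These clients are $(3,0,0)$-clusterable. For any common step size in $(0,1]$, the groups $\{1,2\},\{3\},\{4\}$ with centers $0,9,11$ are a fixed point of WeCFL. Clients 1 and 2 have gradient norm $1$ at their center forever.

### 6.2 The minimax rate for $B=0$

**Theorem 6.7** (Convergence rate of TreeCFL). *Let Assumptions 6.1 and 6.2 hold, and let the clients be $(K,0,\zeta)$-clusterable. TreeCFL uses at most $T$ rounds of at most $Q$ calls per client. With probability at least $1-\delta$, it returns at most $K$ models, and*
$$\|\nabla f_i(\omega_i)\|^2\le c\,L^4\,\tilde\tau_{|C_k|}^2\qquad\text{for all }k\text{ and }i\in C_k.$$

**Theorem 6.8** (Lower bound). *Let $2\le K\le m$. For every randomized algorithm, even one that returns $m$ different models, there is a $(K,0,0)$-clusterable instance in some dimension that satisfies Assumptions 6.1 and 6.2 and has*
$$\mathbb E\,\frac1m\sum_i\|\nabla f_i(\omega_i)\|^2\ge c\min\Big\{\beta\Delta,\ \sqrt{\frac{K\beta\Delta\sigma^2}{mTQ}}+\frac{\beta\Delta+\sigma^2}{TQ}\Big\}.$$

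**Remark 6.9** (Optimality). Both upper bounds also hold in expectation. Every candidate is reached from $x_0$ by at most $T$ steps of length at most $\sqrt{\beta\Delta}/(2\beta)$. Hence $\|\nabla f_i(\omega_i)\|^2\le4T^2\beta\Delta$ always, and with $\delta=1/(2T^3)$ the failure event contributes at most $2\beta\Delta/T$.

Returning $x_0$ gives error at most $2\beta\Delta$. So for $Q=1$ and $\zeta=0$, Theorems 6.7 and 6.8 give the minimax rate in the abstract, for all $2\le K\le m$ and all $T,\beta,\Delta,\sigma$. For any $B<1$ and any $Q$, the leading term in Remark 6.5 is optimal up to the hidden factors.

## 7 Conclusion

In smooth non-convex FL, clients can obtain the variance reduction of their hidden cluster even when that cluster cannot be identified. The existence of a partition with $B<1$ is enough. We have not optimized the powers of $L$ and $1/h$, which are large, so these are complexity results and not practical tunings. The case $B\ge1$ without separation remains open. So do the optimal lower-order terms when $B>0$ or $Q>1$.

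## Appendix A: Proof of Convergence Analysis

Put $p=e^{-L/8}\le\delta/(4m^2TQ)$. An estimate of accuracy $\rho$ is *accurate* if its error is at most $\rho$. Every screen has $\rho\ge\tau\ge\zeta$.

### A.1 Proof of Theorem 6.4

**Lemma A.1.** *Given the past, each estimate is accurate with probability at least $1-p$. A run of Descend can be scheduled so that the number of calls by client $j$ in each tick is at most*
$$L\Big(1+\frac{36\sigma^2}{H\tau^2}+\frac{576\,w_j\sigma^2}{\tau^2}\Big).\tag{3}$$

*Proof.* Each copy is unbiased and has variance at most $\rho^2/36$. For a weighted sum, this holds because the $j$-th term has variance at most $w_j\rho^2/36$. By Chebyshev's inequality, a copy is within $\rho/3$ of its mean with probability at least $3/4$. By Hoeffding's inequality, more than half of the copies are that close with probability at least $1-p$. On this event, each close copy qualifies as the output, and each qualifying copy is within $2\rho/3$ of a close one. So the error is at most $\rho$.

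Since $\rho_\ell^2=H\tau^2/4^\ell$, a level-$\ell$ screen needs at most $4^\ell L(1+\lfloor36\sigma^2/(H\tau^2)\rfloor)$ calls per client. Spread them over its $4^\ell$ ticks. Step 2 needs $L(1+\lfloor576w_j\sigma^2/\tau^2\rfloor)$ calls from client $j$. ∎

**Lemma A.2.** *Suppose all estimates in a run of Descend are accurate. Then, for either rule:*

1. *The run does not time out.*
2. *Whenever step 3(b) is executed, $\|\sum_{j\in A}w_j\nabla f_j(x)\|\le2\tau$.*
3. *A candidate $x$ has $\|\nabla f_j(x)\|\le M\tau$ for every client $j$ that it certifies.*

*Proof.* (1) Let $\Phi=\sum_{j\in A}w_j(f_j(x)-\inf f_j)$. It is nonnegative and initially at most $\Delta$. Deletions do not increase it, and it is $\beta$-smooth in $x$. At a move, $\langle\nabla\Phi,\hat d/\|\hat d\|\rangle\ge\|\hat d\|-\tau/4>\tau/2$. So $\Phi$ falls by at least
$$\frac{\tau^2}{4\beta}-\frac{\tau^2}{8\beta}=\frac{\tau^2}{8\beta}.$$
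Hence there are at most $8H$ moves.

Divide the run into passes, each beginning at step 1. The passes that end in a move take at most $16H$ ticks in total. A pass that returns to step 1 from level $\ell$ takes $1+\sum_{l\le\ell}4^l\le2\cdot4^\ell$ ticks, which is at most $8MH$ times the weight it deletes. The total deleted weight is at most $1$, so these passes take at most $8MH$ ticks. The last pass needs at most $2H$ ticks. The sum is at most $26MH$.

(2) On entering step 3, the norm is at most $\tau$. A client deleted at a level $l\ge1$ of this pass survived step 3(b) at level $l-1$. Its gradient therefore has norm at most $M\rho_{l-1}=2M\rho_l$. As the pass continued, the weight deleted at level $l$ was less than $4^l/(4MH)$. So the deletions change the weighted sum by at most
$$\sum_{l=1}^J2M\rho_l\,\frac{4^l}{4MH}=\frac\tau2\sum_{l=1}^J2^{l-J}\le\tau .$$

(3) Certified clients survived step 3(b) at level $J$, where $\rho_J=\tau$. ∎

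**Lemma A.3.** *Run Descend with the leader rule of some $a\in C_k$, with $A=[m]$ and $M=39/h^2$. Suppose all estimates are accurate. Then no member of $C_k$ is deleted, and at a conflict $\langle u^k-w,z\rangle\ge4\alpha$.*

*Proof.* Let $\mu=\nabla F_k(x)$. Accurate estimates of accuracy $\rho\ge\zeta$ satisfy
$$\|\hat g_j-\mu\|\le B\|\mu\|+2\rho\qquad(j\in C_k).\tag{4}$$
Thus $h\|\mu\|-2\rho\le\|\hat g_j\|\le2\|\mu\|+2\rho$, and so
$$\|\hat g_j\|\le\frac{2\|\hat g_i\|+6\rho}{h}\qquad(i,j\in C_k).\tag{5}$$
Taking $i=a$ shows that no member of $C_k$ is deleted.

At a conflict, $R>(M-1)\rho\ge38\rho/h^2$. Hence $r>16\rho/h$ and $R\le3r/h$. Also $\|\mu\|\ge(r-2\rho)/2\ge2\rho/h$, so (4) gives $\|\hat g_a-\mu\|\le\|\mu\|$. Squaring yields $\langle\mu,v\rangle\ge r/2$ for $v=\hat g_a/r$. All of $C_k$ is active, so
$$R\langle u^k,z\rangle=\sum_ju^k_j\langle\hat g_j,v\rangle\ge r/2-\rho.$$
By Lemma A.2(2), $R\langle w,z\rangle\le2\tau+\rho\le3\rho$. Therefore
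$$\langle u^k-w,z\rangle\ge\frac{r/2-4\rho}{R}\ge\frac{r}{4R}\ge\frac h{12}=4\alpha.\qquad∎$$

**Lemma A.4.** *On every outcome, LeadCFL has at most $L$ generations per scale and uses at most $T$ rounds.*

*Proof.* In a generation, $S\le2L|O|/\nu$ and the total load is at most $ES$. So at most $ES\nu/(4EL)\le|O|/2$ clients become saturated. This gives at most $1+\log_2m\le L$ generations. One scale therefore takes at most $LE\cdot26MH=O(L^2H/h^4)$ parallel ticks.

Saturated clients receive no further weight, so every load is at most $(4EL+1)/\nu$. Sum (3) over the at most $2Lm/\nu$ parallel runs. The number of calls by a client in one tick is at most
$$q=O\Big(\frac{L^3}{h^4}\Big)\Big[\frac mn\Big(1+\frac{\sigma^2}{H\tau^2}\Big)+\frac{\sigma^2}{n\tau^2}\Big].$$
A tick fits in at most $1+q/Q$ rounds. So the number of rounds for the scale is
$$O\Big(\frac{L^5}{h^8}\Big)\Big[H+\frac{m}{nQ}\Big(H+\frac{\sigma^2}{\tau^2}\Big)+\frac{H\sigma^2}{nQ\tau^2}\Big].\tag{6}$$
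The scale stores at most $4Lm/\nu$ candidates. Each costs a client at most $L(1+36\sigma^2/\tau^2)$ calls in the assignment step, which is also covered by (6).

By (1) and $H<4\beta\Delta/\tau^2$, each of the three terms in the bracket of (6) is at most $4\bar T$. Summing over the scales gives $O(L^6\bar T/h^8)$ rounds. This is at most $T$ when $c_0$ is large enough. ∎

For a cluster $C_k$, call the scale $n$ with $n\le n_k<2n$ its *own scale*. Let $\mathcal G$ be the event that both of the following hold:

- All estimates are accurate.
- For each $k$, every generation at the own scale of $C_k$ with $|O\cap C_k|\ge\nu$ draws a leader from $C_k$.

By Lemma A.4, there are at most $mTQ$ estimates. Given the past, a generation as above misses $C_k$ with probability at most $(1-\nu/|O|)^S\le e^{-L}$. So $\Pr(\mathcal G^c)\le mTQp+mLe^{-L}\le\delta$.

**Lemma A.5.** *On $\mathcal G$, if the own scale $n$ of $C_k$ is run, then some candidate of that scale certifies all of $C_k$.*

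*Proof.* Initially $|O\cap C_k|=|C_k|\ge n_k\ge\nu$. Consider the last generation with $|O\cap C_k|\ge\nu$. It has a leader $a\in C_k$. Its final saturated set $O'$ has $|O'\cap C_k|<\nu$, since otherwise another such generation would follow.

We have $\|u^k\|_2^2\le1/n$. By Cauchy–Schwarz, the $u^k$-mass of $O'$ is at most $\sqrt{\nu/n}=\alpha/2$. The coordinates with $u^k_j>2/(\alpha n)$ have total mass at most $(\alpha n/2)\|u^k\|_2^2\le\alpha/2$. Remove both sets of coordinates and renormalize. The resulting probability vector $\bar u$ vanishes on $O'$ and satisfies
$$\|\bar u-u^k\|_1\le2\alpha,\qquad \bar u_j\le\frac{2}{\alpha(1-\alpha)n}\le\frac1\nu.$$
At every conflict of $a$, Lemma A.3 gives $\langle\bar u-w,z\rangle\ge4\alpha-2\alpha=2\alpha$. So $\bar u$ lies in the polytope of $a$ throughout the generation, and that polytope is never empty. This argument is pathwise, so it does not matter that $\bar u$ depends on $O'$.

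By Lemma A.2, the runs of $a$ do not time out. Suppose all $E$ of them end in conflicts. After a conflict at $w$, every point $w'$ remaining in the polytope has $\|w'-w\|_1\ge2\alpha$. Entropy is $1$-strongly concave for $\|\cdot\|_1$, and $w$ maximized it over a convex set containing $w'$. So the entropy of $w'$ is at least $2\alpha^2$ below that of $w$. After $E$ conflicts, $\bar u$ would have entropy at most $\ln m-2\alpha^2E<0$, which is impossible.

Hence $a$ returns a candidate. By Lemma A.3, it certifies all of $C_k$. ∎

*Proof of Theorem 6.4.* Lemma A.4 gives the budget. Work on $\mathcal G$, where $\|\nabla f_j(y)\|\le s_j(y)$ for all $j$ and $y$.

By (5), $s_j(y)\le7s_i(y)/h$ whenever $i$ and $j$ share a cluster. So each iteration of the assignment step assigns all remaining members of the cluster of $i$. At most $K$ models are therefore used. Since the chosen pair $(i,y)$ is minimal, every client $j$ has
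$$\|\nabla f_j(\omega_j)\|\le\frac7h\min_ys_j(y).$$

Let $j\in C_k$, and let $n$ be the own scale of $C_k$. If this scale is run, Lemmas A.5 and A.2(3) give a candidate with $s_j(y)\le(M+2)\tau_n\le41\tau_n/h^2$. If it is skipped, then $s_j(x_0)\le\sqrt2\,\tau_n$. In both cases $\|\nabla f_j(\omega_j)\|\le287\tau_n/h^3$. Finally, $\tau_n^2\le2\tau_{n_k}^2$. ∎

### A.2 Proof of Theorem 6.7

Here $h=1$. A *failure* is an inaccurate estimate or a draw $\xi>D$. A draw *splits* a cluster $C$ if all of $C$ is active in that run, and the draw removes some but not all of its members from the active set.

**Lemma A.6.** *Fix a tree and a cluster $C$.*

1. *Until a failure occurs, no run times out or reports a conflict, and every group created from $G$ has at most $|G|/2$ members.*
2. *The probability that $C$ is split before any failure in the tree is at most $1/4$.*

*Proof.* (1) Lemma A.2 excludes timeouts. After a screen that does not carve, more than $|G|/2$ clients remain active, because $2D-\xi\ge D$. Their estimates are within $4D\rho$ of one another. At step 3(b), Lemma A.2(2) shows that the average of these estimates has norm at most $4\tau+\rho\le5\rho$. So each has norm at most $(4D+5)\rho=(M-1)\rho$, and there is no conflict.

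Fewer than $|G|/2$ clients are deleted in the run. Each carved group lies within $d$-distance $D$ of an active client. By the condition for carving, it has at most $|G|/2$ members.

(2) Fix a phase. Call a draw *relevant* if no failure has yet occurred in the tree and all of $C$ is active in the run that makes the draw. By (4), $C$ then has $d$-diameter at most $4$. Define
$$t=2D-\max_{j\in C}d(a,j)\ \text{ for a deletion draw},\qquad t=\min_{j\in C}d(a,j)\ \text{ for a carving draw}.$$
The number $t$ is determined before the draw. Almost surely, a split requires $t<\xi\le t+4$. For every real $t$, the exponential law satisfies
$$\Pr(t<\xi\le t+4)\le\frac{4L}{D}\Pr(\xi>t).$$
If $\xi>t$, then either a failure occurs or a member of $C$ stops being active. No later draw of the phase is then relevant. So the events "the $l$-th relevant draw exists and has $\xi>t$", for $l=1,2,\dots$, are disjoint. Summing over $l$ bounds the probability of a split in this phase by $4L/D=1/(4L)$. There are $L$ phases. ∎

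*Proof of Theorem 6.7.* **Budget.** One scale takes at most $L^2\cdot26MH=O(L^4H)$ ticks. A client belongs to at most one running group at a time, with $w_j\le1/n$. By (3) and (2), the number of rounds for the scale is
$$O(L^5)\Big[H+\frac{\sigma^2}{Q\tau^2}+\frac{H\sigma^2}{nQ\tau^2}\Big]=O(L^5\bar T).$$
So all scales fit in $T$ rounds.

**The good event.** There are at most $mTQ$ estimates, and no more draws than estimates. So a failure occurs with probability at most $2mTQp\le\delta/2$.

Fix a cluster and a scale. By Lemma A.6(2) and Hoeffding's inequality, the probability that the cluster is split before a failure in at least half of the trees is at most $p$. There are at most $m^2$ such pairs. So with probability at least $1-\delta$, no failure occurs and, at every scale that is run, every cluster is unsplit in more than half of the trees. Work on this event.

**Number of models.** For a cluster $C$, choose $j\in C$ with the largest $n(j)$. If $n(j)=0$, then $x_0$ is admissible for all of $C$. Otherwise, two majorities of trees intersect, so some tree of scale $n(j)$ certifies $j$ and does not split $C$. The candidate that certifies $j$ then certifies all of $C$, and its scale is admissible for every member. So an admissible family of at most $K$ candidates exists.

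**Accuracy.** Let $i\in C$, and let $n$ be the scale with $n\le|C|<2n$. Suppose this scale is run. In a tree that does not split $C$, the group containing $C$ is never discarded. Its size at least halves in each phase until $C$ is certified. Since $2^L>m$, the cluster is certified within $L$ phases. Hence $n(i)\ge n$. As $\tilde\tau_n$ is nonincreasing in $n$, Lemma A.2(3) gives $\|\nabla f_i(\omega_i)\|\le M\tilde\tau_n$.

If the scale is skipped, any candidate that certifies $i$ has gradient norm at most $M\sqrt{\beta\Delta}\le M\tilde\tau_n$. Finally, $M=O(L^2)$ and $\tilde\tau_n^2\le2\tilde\tau_{|C|}^2$. ∎

### A.3 Proof of Theorem 6.8

We use the following known lower bounds, in which the output $\hat x$ counts as a query.

**Lemma A.7** (Arjevani et al. [19]). *There are absolute constants $c_1,c_2>0$ such that the following hold for $0<\epsilon^2\le c_1\beta\Delta$.*

1. *There are an oracle and a distribution over functions $f$, satisfying Assumptions 6.1 and 6.2, on which every randomized algorithm with fewer than $c_2\beta\Delta\sigma^2/\epsilon^4$ queries has $\mathbb E\|\nabla f(\hat x)\|>\epsilon$.*
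2. *For every $b$, there is a distribution over functions satisfying Assumption 6.1 on which every randomized algorithm with fewer than $c_2\beta\Delta/\epsilon^2$ batches of $b$ exact gradient queries has $\mathbb E\|\nabla f(\hat x)\|>\epsilon$.*

Part 1 is Theorem 3 of [19]. Part 2 is the noiseless case, with progress probability one, of the construction in Section 4 of [19]; see also [20].

*Proof of Theorem 6.8.* Put $N=TQ$. We give one random instance for each term.

**Training.** Divide the clients into $K$ clusters of size at most $2m/K$. Give each cluster an independent function from Lemma A.7(1). Fix a client $i$. By simulating the other clusters, we can view $\omega_i$ as the output of a randomized algorithm that makes at most $3mN/K$ queries to $f_i$. Take
$$\epsilon^2=\min\Big\{c_1\beta\Delta,\ \sqrt{\frac{c_2K\beta\Delta\sigma^2}{4mN}}\Big\}.$$
Jensen's inequality then gives $\mathbb E\|\nabla f_i(\omega_i)\|^2\ge\epsilon^2$.

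**Sequential depth.** Give all clients the same function from Lemma A.7(2), with $b=m$. The protocol and its output use at most $N+1$ batches. So $\mathbb E\|\nabla f_i(\omega_i)\|^2\ge c\beta\Delta/N$ for each $i$.

**Membership.** Assume $\sigma>0$, since otherwise this term vanishes. Work in one dimension with $x_0=0$, and put $s^2=\min\{2\beta\Delta,\sigma^2/(4N)\}$. Draw independent uniform signs $\theta_i$, and let
$$f_i(x)=\frac{(\beta x-\theta_is)^2}{2\beta},$$
with $\mathcal N(0,\sigma^2)$ gradient noise. There are at most two clusters, and both assumptions hold.

Fix all signs except $\theta_i$. Only the at most $N$ calls of client $i$ depend on $\theta_i$. By the chain rule, the two laws of the transcript have KL divergence at most $2Ns^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $\theta_i\omega_i\le0$ with probability at least $1/4$, and in that case $|f_i'(\omega_i)|\ge s$. So $\mathbb E|f_i'(\omega_i)|^2\ge s^2/4$.

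In each case, average over $i$ and fix an instance on which the algorithm's error is at least half of its mean. The largest of the three bounds is at least a constant times the claimed minimum. ∎
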